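\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A simpler proof of asymptotic normality for the quantile
spectral density test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Subba Rao (2011) check a time series model by integrating the
squared difference between its quantile spectral density and a lag window
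estimator. Their main theorem says that this statistic is asymptotically
normal under the null hypothesis, provided the $\alpha$-mixing coefficients
are $O(r^{-s})$ for some $s>2$ and the number of lags $M$ satisfies
$M\to\infty$ and $M/T\to0$. In this paper we prove the theorem under the
same conditions by a simpler method. The statistic is reduced to a single
weakly dependent sum, whose characteristic function is evaluated directly.
We need neither the variance of the statistic, nor a fourfold martingale
expansion, nor a martingale central limit theorem. The proof also settles
how the published centring and variance have to be read.

\medskip\noindent
{\bf Key words and phrases:} Goodness of fit, Lindeberg's method, quantile
spectral density, strong mixing, Wick products.
\end{abstract}

\section{Introduction}

Many goodness of fit tests for time series add up the squared errors of
$M$ sample covariances, where $M$ grows with the sample size $T$. Such a
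statistic is a polynomial of degree four in the data, and its limiting
distribution is delicate when the data are dependent. For independent
observations, Hong (1996) proves asymptotic normality whenever
$M\to\infty$ and $M/T\to0$, and Characiejus and Rice (2018) extend this to
Hilbert spaces. Shao (2011) allows uncorrelated series with geometrically
decaying dependence, for $M=o(T^{1/2})$. Xiao and Wu (2011) allow
correlated series, for $M=O(T^{\beta})$ with $\beta<1$. In the last two
papers the series must be a causal function of independent innovations.

Lee and Subba Rao (2011) build a test of this type from the indicators
$I(X_t\le x)$. Their main result, Theorem 3.2, gives its null distribution
for every $M\to\infty$ with $M/T\to0$, assuming only $\alpha$-mixing at a
rate $s>2$. The results above do not cover this setting, and the only
argument we know of is the original one. It first evaluates the variance
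of the statistic by an eighth order cumulant expansion. It then expands all
four factors in martingale differences, separates six sets of indices and
twenty-four orderings, and verifies the martingale central limit theorem.
Along the way, the $L^q$ norm of a conditional expectation at distance $j$
is bounded by a multiple of $\alpha(j)$ for every $q\geq2$. Ibragimov's
inequality gives only $\alpha(j)^{1/q}$, which need not be summable, so
that route is not available as it stands.

In this paper we give a complete proof which avoids these expansions and
uses no lemma of Lee and Subba Rao. In Section \ref{sec:motivate} we
describe the idea, and in Section \ref{sec:test} we define the statistic.
In Section \ref{sec:approx} we reduce it to a single sum, and in Section
\ref{sec:null} we state the theorem. The tools are known. Separating near
and distant pairs of times is the usual first step for such statistics, as
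in Hong (1996). We use the Wick (or Appell) products of Giraitis and
Surgailis (1986); see also Lukkarinen and Marcozzi (2016). Normality comes
from Lindeberg's method under a projective condition, in the manner of
Dedecker and Rio (2000) and Dedecker and Merlev\`ede (2002). Our
contribution is to combine these tools so that $s>2$ and $M/T\to0$ suffice.
The Appendix contains the proofs. They quote two classical inequalities,
both stated there.

\section{The test statistic and the idea of the proof}

\subsection{Motivation}\label{sec:motivate}

Apart from scaling and small errors, the statistic is $|\sum_tY_t|^2$,
where $Y_t$ is the vector of the $M$ centred lagged products at time $t$.
Choose $p$ with $2M<p=o(T)$. The pairs of times at least $p$ apart
contribute twice
\[
\sum_t\ip{S_{t-p}}{Y_t},
\]
where $S_t$ denotes the partial sums of $Y_t$. The coefficient $S_{t-p}$
lies more than $M$ steps before every observation in $Y_t$. After
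normalising it, we may treat it as non-random in a moment of order $k$, at
a cost of $M^{k/2}\alpha(M)$. When $s>2$ this cost vanishes for $k\le4$,
and four moments are enough for Lindeberg's method.

The remaining pairs form a vanishing fraction of all pairs, so they should
contribute only their mean. To see this we use that the four times in a
term of the statistic form a parallelogram $(t-r,t,u-r,u)$. Any three of
them determine the fourth. Once one further constraint is imposed, only two
times are free, and a cumulant is summable over two free times when $s>2$.
This observation replaces the enumeration of cumulants.

\subsection{The estimator and the test statistic}\label{sec:test}

Let $\{X_t\}$ be strictly stationary with marginal distribution function
$F$, and put $Z_t(x)=I(X_t\le x)-F(x)$. The quantile covariance and the
quantile spectral density are
\[
C_r(x,y)=\Ex Z_0(x)Z_r(y),\qquad
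G(x,y;\omega)=\frac1{2\pi}\sum_rC_r(x,y)e^{ir\omega}.
\]
The null hypothesis says that the conjectured marginal distribution and
quantile covariances are the true ones, so we denote them by $F$ and $C_r$
too. The symbol $\int\cdots dF$ means that every threshold $x,y,\ldots$ in
the integrand is integrated against $F$.

\begin{defin}
A lag window is a real, even function $\lambda\not\equiv0$ which is
continuous on $[-1,1]$ and zero elsewhere. We write
$\lambda_r=\lambda(r/M)$.
\end{defin}
The special form of $\lambda$ in Definition 2.1 of Lee and Subba Rao will
not be needed.

Let $\widehat Z_t=Z_t-T^{-1}\sum_{u=1}^TZ_u$, which is the indicator
centred at the empirical distribution function. Let $t\ominus r$ be the
element of $\{1,\ldots,T\}$ congruent to $t-r$ modulo $T$. For
$0\le r\le M$ define
\[
\widehat C_r(x,y)=\widehat C_{-r}(y,x)
=\frac1T\sum_{t\in I_r}\widehat Z_{t\ominus r}(x)\widehat Z_t(y).
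\]
The choice $I_r=\{1,\ldots,T\}$ gives the {\it circular} covariances. These
arise when the periodogram is smoothed over the Fourier frequencies
$\omega_k=2\pi k/T$, as in equation (2) of Lee and Subba Rao. The choice
$I_r=\{r+1,\ldots,T\}$ gives the {\it ordinary} covariances. We treat both
at once. With
$\widehat G_T(x,y;\omega)=(2\pi)^{-1}\sum_r\lambda_r\widehat C_r(x,y)e^{ir\omega}$
and $T>2M$, the test statistic is
\begin{align}
\cQ_T&=\frac1T\sum_{k=1}^T\int\Big|\widehat G_T(x,y;\omega_k)
-\frac1{2\pi}\sum_r\lambda_rC_r(x,y)e^{ir\omega_k}\Big|^2dF\nonumber\\
&=\frac1{4\pi^2}\sum_{|r|\le M}\lambda_r^2\int(\widehat C_r-C_r)^2\,dF.
\label{eq:Q}
\end{align}

\section{Sampling properties}

All limits are taken as $T\to\infty$, with $M\to\infty$ and $M/T\to0$.
Let $\cF_t=\sigma(X_u:u\le t)$.

\begin{assumption}\label{assum:A}
The series $\{X_t\}$ is strictly stationary and not almost surely constant.
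There are $K<\infty$ and $s>2$ such that, for $r\ge1$,
\[
\alpha(r):=\sup\big\{|P(A\cap B)-P(A)P(B)|:
A\in\cF_0,\ B\in\sigma(X_u:u\ge r)\big\}\le Kr^{-s}.
\]
\end{assumption}
A constant series is excluded only because the normalising variance would
be zero.

\subsection{Approximation of the test statistic by a single sum}
\label{sec:approx}

Decreasing $s$ if necessary, we take $s<3$. Fix $\beta\in(1/s,1/2)$ and put
$\ell=\lceil T^\beta\rceil$ and $p=2M+\ell$. Then
\begin{equation}\label{eq:scales}
T\ell^{-s}\to0,\qquad \ell^2/T\to0,\qquad p/T\to0.
\end{equation}
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the inner product and norm
of any Hilbert space. Define
\[
\eta_{t,r}(x,y)=Z_{t\ominus r}(x)Z_t(y)-\Ex Z_{t\ominus r}(x)Z_t(y),
\qquad Y_t=(\lambda_r\eta_{t,r})_{r=1}^M\in L^2(F\times F)^M,
\]
and, with empty sums equal to zero,
\[
S_t=\sum_{M<u\le t}Y_u,\qquad N_T=\sum_{t=1}^T\ip{S_{t-p}}{Y_t}.
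\]
The constants in the limit are
\[
\mu=\sum_k\Big(\int C_k(x,x)\,dF\Big)^2,\quad
b_n=\sum_k\ip{C_k}{C_{k+n}},\quad
\Lambda=\int_0^1\lambda(u)^4du,\quad
\gamma=\Lambda\sum_nb_n^2.
\]
Both $\mu$ and $\gamma$ are positive, since $C_0(x,y)>0$ whenever $F(x)$
and $F(y)$ lie in $(0,1)$. Finally, let
\[
E_T^*=\frac{\mu}{4\pi^2T^2}\sum_{|r|\le M}\lambda_r^2\,\#I_{|r|}.
\]

\begin{lemma}\label{lemma:reduce}
Suppose Assumption \ref{assum:A} and the null hypothesis hold. Then
\[
\pi^2T^2(\cQ_T-E_T^*)=N_T+o_p(T\sqrt M).
\]
\end{lemma}

\begin{lemma}\label{lemma:normal}
Suppose Assumption \ref{assum:A} holds. Then
$N_T/(T\sqrt M)\Dcon\mathcal N(0,\gamma/2)$.
\end{lemma}

\subsection{The limiting distribution under the null hypothesis}
\label{sec:null}

Let $W_M(\theta)=(2\pi)^{-1}\sum_r\lambda_re^{ir\theta}$, and let
$\Delta_M(\theta)=(2\pi)^{-1}\sum_r\lambda_r^2e^{ir\theta}$ be its
convolution with itself. With frequencies integrated over $[0,2\pi]$, the
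centring and variance of Lee and Subba Rao are
\begin{align*}
E_T&=\frac1T\iint W_M(\omega-\theta)^2
\int G(x,x;\theta)G(y,y;\theta)\,dF\,d\theta\,d\omega,\\
V_T&=\frac4{T^2}\iint\Delta_M(\theta_1-\theta_2)^2
\phi(\theta_1,\theta_2)^2\,d\theta_1\,d\theta_2,
\end{align*}
where
$\phi(\theta_1,\theta_2)=\int G(x,y;\theta_1)\overline{G(x,y;\theta_2)}\,dF$
(see Remark \ref{rem:reading} for the conjugate). The function $\phi$ is
real, because $G(y,x;\theta)=\overline{G(x,y;\theta)}$.

\begin{theorem}\label{theorem:null}
Suppose Assumption \ref{assum:A} and the null hypothesis hold, and let
$M\to\infty$ and $M/T\to0$. With circular covariances,
\begin{equation}\label{eq:main}
V_T^{-1/2}(\cQ_T-E_T)\Dcon\mathcal N(0,1).
\end{equation}
With ordinary covariances, (\ref{eq:main}) holds with $E_T^*$ in place of
$E_T$, and it holds as written if and only if $M=o(T^{2/3})$.
\end{theorem}

\begin{remark}[The published statement]\label{rem:reading}
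This is Theorem 3.2 of Lee and Subba Rao, with the same mixing rate and the
same range of $M$. Three points in their formulas need care.

(i) They do not distinguish circular from ordinary covariances. By the last
assertion above, the circular reading is the one under which $E_T$ is valid
for all $M=o(T)$.

(ii) Their $V_T$ is printed without the complex conjugate. This makes no
difference when $G$ is real. Otherwise
$\int G^2dF=\int(\Re G)^2dF-\int(\Im G)^2dF$ is smaller in modulus than
$\int|G|^2dF$ on an interval of frequencies. The printed variance is then
asymptotically too small, so the conjugate is necessary.

(iii) The last line of their equation (3) has $1/(2\pi)$ where Parseval's
identity gives $1/(4\pi^2)$. We use their first line, which is the
definition and matches $E_T$ and $V_T$.
\end{remark}

\appendix

\section{Proofs}

Assumption \ref{assum:A} is in force, and $T$ is large enough that
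$T\ge4p$. We write $\|V\|_q=(\Ex|V|^q)^{1/q}$, and $a\lesssim b$ for
$a=O(b)$. Constants may depend on parameters which are declared fixed, but
never on the thresholds. Bounds for given thresholds can therefore be
integrated against $F$ by Minkowski's inequality.

We quote two results. The first is the covariance inequality of Dehling and
Philipp (1982). If $U$ and $V$ are bounded random elements of a separable
Hilbert space, measurable for $\cF_t$ and $\sigma(X_u:u\ge t+j)$
respectively, then
$|\Ex\ip UV-\ip{\Ex U}{\Ex V}|\le c\,\alpha(j)\|U\|_\infty\|V\|_\infty$,
where $c$ is an absolute constant. Take for $U$ the unit vector in the
direction of $\Ex(V|\cF_t)-\Ex V$. This gives the case $q=1$ of
\begin{equation}\label{eq:mix}
\|\Ex(V|\cF_t)-\Ex V\|_q\lesssim(1+j)^{-s/q}\|V\|_\infty
\qquad(q\ge1,\ j\ge0),
\end{equation}
and the other cases follow by boundedness. The second is the inequality of
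Burkholder and Gundy (1970). For square integrable martingale differences
$d_j$ with conditional variances $v_j$,
\begin{equation}\label{eq:BG}
\Ex\Big|\sum_jd_j\Big|\le c\,\Ex\Big(\sum_jv_j\Big)^{1/2},
\end{equation}
again with an absolute constant.

\subsection{Moment bounds}

For a list of times $P=(P_1,\ldots,P_k)$, put $\zeta_i=Z_{P_i}(x_i)$ and
$\rho(P)=(1+\max_iP_i-\min_iP_i)^{-s}$. For $k\le8$ we have
\begin{equation}\label{eq:rho}
|\cum(\zeta_1,\ldots,\zeta_k)|\lesssim\rho(P),\qquad\text{and}\qquad
\sum_{u,v\in\mathbb Z}\rho(t,u,v)\lesssim1.
\end{equation}
The second bound holds because $s>2$. The first is standard (see, for
example, Kley et al., 2016). To prove it, cut the times at their largest
gap $g$ and replace the later variables by an independent copy. This makes
the cumulant zero, and changes each mixed moment by $O(g^{-s})$.

For $k\le4$, the {\it Wick product} $w_P$ is the coefficient of
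$z_1\cdots z_k$ in $e^{\sum z_i\zeta_i}/\Ex e^{\sum z_i\zeta_i}$. It has
three properties.
\begin{itemize}
\item[(W1)] $\zeta_1\cdots\zeta_k=\sum_{B\subset\{1,\ldots,k\}}
w_{(P_i:i\in B)}\,\Ex\prod_{i\notin B}\zeta_i$. To see this, multiply by
the denominator.
\item[(W2)] $\Ex w_Pw_{P'}$ is the sum of the products of the block
cumulants, over those partitions of the $2k$ variables in which every block
meets both $P$ and $P'$. Indeed, if $\kappa$ is the joint cumulant
generating function, the product of the two generating functions has
expectation $\exp\{\kappa(z,z')-\kappa(z,0)-\kappa(0,z')\}$.
\item[(W3)] If $P_i$ exceeds the other times by at least $g\ge1$, then
$|w_P-\zeta_iw_{P\setminus i}|\lesssim g^{-s}$, where $P\setminus i$ omits
the $i$th entry. Indeed, $w_P$ is a polynomial in the variables and their
mixed moments. The moments involving $\zeta_i$ are $O(g^{-s})$, and setting
them to zero gives $\zeta_iw_{P\setminus i}$.
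\end{itemize}

\begin{lemma}\label{lemma:wick}
Let $\cP\subset\mathbb Z^k$ be finite, where $k\le4$, and let $c_P$ be real
numbers.

(i) If $k=1$, or if the entries in two given positions determine
$P\in\cP$, then
\[
\Big\|\sum_{P\in\cP}c_Pw_P\Big\|_2^2\lesssim\sum_{P\in\cP}c_P^2.
\]

(ii) If $k=4$ and any three entries determine $P\in\cP$, the same holds
with $\sum_{P,P'}|c_Pc_{P'}|\rho(P,P')$ added on the right.
\end{lemma}
PROOF. Fix a partition in (W2), and let $R(P,P')$ be the product of $\rho$
over its blocks. Since $2|c_Pc_{P'}|\le c_P^2+c_{P'}^2$, it suffices by
symmetry to show that $\sum_{P'}R(P,P')\lesssim1$ for each $P$.

Suppose we can mark entries which determine $P'$, with at most two marks in
each block. In each block keep one entry of $P$ and the marked entries.
This can only increase $R$, and the sum over the marked entries is then
bounded by (\ref{eq:rho}). In case (i) such a marking is given. In case
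(ii), mark two entries of $P'$ in different blocks and any third entry.
This is possible unless there is only one block, and that partition gives
the added term. \hfill$\Box$

\medskip
The square of $\sum_tc_tZ_t(x)$ equals its mean plus
$\sum_{t,u}c_tc_uw_{(t,u)}$. Hence part (i), with $k=1$ and $k=2$, gives
\begin{equation}\label{eq:linear}
\Big\|\sum_tc_tZ_t(x)\Big\|_4^2\lesssim\sum_tc_t^2.
\end{equation}

We next compare a product of two $\eta$'s with a Wick product. Put
\[
\sigma_d=\sigma_d(x,y,x',y')=\sum_kC_{k-d}(x,x')C_k(y,y').
\]

\begin{lemma}\label{lemma:product}
Let $I\subset\{1,\ldots,T\}$ be an interval with $n$ elements, and let
$1\le r,r+d\le M$. Write $\eta_t=\eta_{t,r}(x,y)$,
$\eta_u'=\eta_{u,r+d}(x',y')$ and $P=(t\ominus r,t,u\ominus(r+d),u)$.
Then, for every $D\subset I^2$,
\begin{gather}
\Big\|\sum_{(t,u)\in D}(\eta_t\eta'_u-\Ex\eta_t\eta'_u-w_P)\Big\|_2
\lesssim\sqrt n,\label{eq:towick}\\
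\sum_{t,u\in I}\Ex\eta_t\eta_u'=n\sigma_d+O(1+|d|+nr^{1-s}).
\label{eq:mean}
\end{gather}
\end{lemma}
PROOF. By (W1), the summand in (\ref{eq:towick}) equals
\[
\sum_{i=1}^2\sum_{j=3}^4\cov(\zeta_i,\zeta_j)\,w_{(P_{3-i},P_{7-j})}
+\sum_{i=1}^4\cum(\zeta_j:j\ne i)\,\zeta_i.
\]
Sum any one of these terms over $D$. Each coefficient involves both a time
from $\eta_t$ and a time from $\eta'_u$, so by (\ref{eq:rho}) it is
absolutely summable over $u$ for given $t$, and conversely. The result is
therefore a Wick sum with $k\le2$ and $\sum c_P^2\lesssim n$. Lemma
\ref{lemma:wick}(i) gives (\ref{eq:towick}). Next,
\begin{equation}\label{eq:three}
\Ex\eta_t\eta_u'=\cov(\zeta_1,\zeta_3)\cov(\zeta_2,\zeta_4)
+\cov(\zeta_1,\zeta_4)\cov(\zeta_2,\zeta_3)+\cum(\zeta_1,\ldots,\zeta_4).
\end{equation}
There are $n+O(|k|)$ pairs with $u-t=k$. For all of them the first term is
$O((1+|k|)^{-s})$, and for all but at most $|k-d|$ of them it equals
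$C_{k-d}(x,x')C_k(y,y')$. So it sums to $n\sigma_d+O(1+|d|)$. In the second
term, the lags $P_4-P_1$ and $P_2-P_3$ add up to $2r+d$ modulo $T$. One of
them is thus at least $r/2$ in modulus, and the sum is $O(nr^{-s})$. The
third term is $O(\max(r,|t-u|)^{-s})$, and sums to $O(nr^{1-s})$.
\hfill$\Box$

\medskip
For given $d$, the list $P$ determines $(t,u,r)$, and
$P_2-P_1+d\equiv P_4-P_3$ modulo $T$. Hence {\it any three entries
determine $P$}. If $r$ is also given, then $P_2$ and $P_4$ suffice. Lemmas
\ref{lemma:wick}(i) and \ref{lemma:product} therefore give
\begin{equation}\label{eq:fourth}
\Big\|\sum_{t\in I}\eta_{t,r}(x,y)\Big\|_4^2
=\Big\|\sum_{t,u\in I}\eta_{t,r}(x,y)\eta_{u,r}(x,y)\Big\|_2\lesssim n.
\end{equation}
Every interval $(M,t]$ is a disjoint union of dyadic intervals (shifted by
$M$), at most one of each length $2^j$. There are at most $T2^{-j}$
candidates of that length, so
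\begin{equation}\label{eq:max}
\big\|\max_{t\le T}|S_t|\big\|_4\lesssim
\sum_{2^j\le T}(T2^{-j})^{1/4}(2^jM)^{1/2}\lesssim\sqrt{TM}.
\end{equation}
The same two lemmas give a law of large numbers for
$U_{t,r}=\sum_{M<u\le t}\eta_{u,r}$.

\begin{lemma}\label{lemma:lln}
Fix $d$ and $h\ge0$. For uniformly bounded $c_r$, and with the sum taken
over $1\le r,r+d\le M$,
\[
\max_{1\le t\le T}\Big\|\sum_rc_r\big\{U_{t-p,r}(x,y)U_{t-p-h,r+d}(x',y')
-t\sigma_d\big\}\Big\|_2=o(TM).
\]
\end{lemma}
PROOF. By (\ref{eq:fourth}), replacing $h$ by $0$ costs $O(M\sqrt T)$.
Apply Lemma \ref{lemma:product} to $I=(M,t-p]$, which has $t+O(p)$
elements. Up to an error $O(Mp+T+M\sqrt T)=o(TM)$, we are left with a Wick
sum of at most $T^2M$ terms with bounded coefficients. By Lemma
\ref{lemma:wick}(ii), its second moment is at most a constant times
\[
T^2M+M^2\sum_{1\le t_1,\ldots,t_4\le T}\rho(t_1,\ldots,t_4)
\lesssim T^2M+M^2T^{4-s}=o(T^2M^2).
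\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{lemma:reduce}}

The following bound lets us split off the latest factor of a product.

\begin{lemma}\label{lemma:transform}
If each $A_t$ is real, square integrable and $\cF_{t-2\ell}$-measurable,
then
\[
\Big\|\sum_{t=1}^TA_tZ_t(x)\Big\|_1\lesssim
A:=\Big(\sum_{t=1}^T\Ex A_t^2\Big)^{1/2}.
\]
\end{lemma}
PROOF. Let $D_j$ be the sum over the block $J_j=((j-1)\ell,j\ell]\cap[1,T]$.
Its coefficients are measurable for $\cG_j=\cF_{(j-2)\ell}$. By
(\ref{eq:mix}) and the Cauchy--Schwarz inequality,
\[
\sum_j\|\Ex(D_j|\cG_j)\|_1\lesssim(T\ell^{-s})^{1/2}A\lesssim A.
\]
Let $\Sigma_j=(Z_t(x)Z_u(x))_{t,u\in J_j}$, and let $R_j$ be the
Hilbert--Schmidt norm of $\Ex(\Sigma_j|\cG_j)-\Ex\Sigma_j$. By
(\ref{eq:mix}), $\Ex R_j\lesssim\ell^{1-s}$, so $R=\sum_jR_j$ has
$\Ex R\lesssim T\ell^{-s}\lesssim1$. The matrix $\Ex\Sigma_j$ has bounded
operator norm, and hence
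\[
\Ex(D_j^2|\cG_j)\lesssim(1+R)\sum_{t\in J_j}A_t^2.
\]
For $j$ of a given parity, the variables $D_j-\Ex(D_j|\cG_j)$ are
martingale differences. By (\ref{eq:BG}), the $L^1$ norm of their sum is at
most a constant times
$\Ex\{(1+R)\sum_tA_t^2\}^{1/2}\le(1+\Ex R)^{1/2}A$. \hfill$\Box$

\vspace{3mm}
{\bf PROOF of Lemma \ref{lemma:reduce}.} We first remove the empirical
centring. The difference
$T(\widehat C_r-C_r)-\sum_{t\in I_r}\eta_{t,r}$ consists of a bias
$O(r(1+r)^{-s})$ and three products of two partial sums of $Z_t$, each with
a coefficient $O(1/T)$. By (\ref{eq:linear}) it is $O(1)$ in $L^2$. Also
$\|\sum_{t\in I_r}\eta_{t,r}\|_2\lesssim\sqrt T$, by (\ref{eq:fourth}) for
$r\ge1$ and by (\ref{eq:mix}) for $r=0$. Thus (\ref{eq:Q}) gives
\[
2\pi^2T^2\cQ_T=\sum_{r=1}^M\lambda_r^2\sum_{t,u\in I_r}
\int\eta_{t,r}\eta_{u,r}\,dF+O_p(T+M\sqrt T).
\]
The terms with $t,u>M$ and $|t-u|\ge p$ add up to $2N_T$. By
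(\ref{eq:mix}), their total mean is $O(TM\sum_{j\ge M}j^{-s})=O(T)$. By
(\ref{eq:mean}), the mean of the whole sum is $2\pi^2T^2E_T^*+O(T)$. Let
$\cP$ be the set of lists $(t\ominus r,t,u\ominus r,u)$ belonging to the
other terms, and put $c_P=\lambda_r^2$. Then $\#\cP\lesssim TMp$, and by
(\ref{eq:towick}),
\[
2\pi^2T^2(\cQ_T-E_T^*)=2N_T+\int\sum_{P\in\cP}c_Pw_P\,dF+O_p(T+M\sqrt T).
\]
Since $T+M\sqrt T=o(T\sqrt M)$, it remains to show that
$\|\sum_{\cP}c_Pw_P\|_1=o(T\sqrt M)$.

We may restrict the sum to lists whose largest and second largest entries
are in given positions $i$ and $j$, with ties broken by position. Let
$\cP_g$ consist of those with $P_i-P_j=g$. We claim that
\begin{equation}\label{eq:count}
\#\cP_g\lesssim Tp,\qquad\sum_{g<2\ell}\#\cP_g\lesssim TM\ell.
\end{equation}
If $i$ and $j$ come from different factors $\eta$, then $P_i$ and $r$
determine $P\in\cP_g$, so $\#\cP_g\le TM$. If they come from the same
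factor, then $g\in\{r,T-r\}$ determines $r$. In that case
$\#\cP_g\lesssim Tp$, and $\cP_g$ is empty for $M<g<2\ell$. As
$p\min(M,\ell)\le3M\ell$, the claim follows.

Consider first the gaps $g<2\ell$. Within $\cP_g$, the entry $P_i$ and one
entry outside positions $i,j$ determine $P$. By Lemma \ref{lemma:wick}(i)
and (\ref{eq:count}), these lists contribute, in $L^2$, at most a constant
times
\[
\sum_{g<2\ell}(\#\cP_g)^{1/2}\lesssim\ell\sqrt{TM}.
\]

For $g\ge2\ell$, replace $w_P$ by $\zeta_iw_{P\setminus i}$. By (W3) and
(\ref{eq:count}), the total error is $O(Tp\ell^{1-s})=O(p\ell)$. Grouping
by $P_i=v$ leaves $\sum_vA_vZ_v(x_i)$, where $A_v$ is
$\cF_{v-2\ell}$-measurable. Each $A_v$ is a Wick sum over triples which are
determined by two entries. So Lemma \ref{lemma:wick}(i) gives
$\sum_v\Ex A_v^2\lesssim\#\cP$, and Lemma \ref{lemma:transform} applies.
Altogether, by (\ref{eq:scales}),
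\[
\Big\|\sum_{P\in\cP}c_Pw_P\Big\|_1\lesssim
\ell\sqrt{TM}+p\ell+\sqrt{TMp}=o(T\sqrt M).
\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{lemma:normal}}

We begin with the form of Lindeberg's argument that we need.

\begin{lemma}\label{lemma:lindeberg}
Let $\xi_t$ be real and $\cF_t$-measurable, possibly depending on $T$, with
$\xi_t=0$ for $t\le0$. Let $\sum_{h\ge0}|\gamma_h|<\infty$. Suppose that,
uniformly in $1\le t\le T$,
\begin{itemize}
\item[(a)] $\|\xi_t\|_4\lesssim1$;
\item[(b)] $\|\Ex(\xi_t|\cF_{t-h})\|_{4/3}\lesssim h^{-s/2}$, uniformly in
$1\le h\le p$;
\item[(c)] $\|\Ex(\xi_t\xi_{t-h}|\cF_{t-p})-\gamma_ht/T\|_1\to0$ for each
fixed $h\ge0$.
\end{itemize}
Then $T^{-1/2}\sum_{t=1}^T\xi_t\Dcon\mathcal N(0,v/2)$, where
$v=\gamma_0+2\sum_{h\ge1}\gamma_h$.
\end{lemma}
PROOF. Fix $z\in\mathbb R$ and put
$e_t=\exp(izT^{-1/2}\sum_{u\le t}\xi_u)$. All errors below are uniform in
$t$. By (a), (b) and H\"older's inequality,
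$|\Ex\xi_t\xi_{t-h}|\lesssim h^{-s/2}$ for $1\le h\le p$. This is summable,
so $\|e_{t-h}-e_{t-p}\|_2\lesssim\sqrt{p/T}\to0$ for $0\le h\le p$.
Together with (c) this gives, for fixed $h\ge0$,
\begin{equation}\label{eq:second}
\Ex(\xi_t\xi_{t-h}e_{t-h-1})=\gamma_h\frac tT\,\Ex e_{t-1}+o(1).
\end{equation}
Now write
\[
\sqrt T\,\Ex(\xi_te_{t-1})=\sqrt T\,\Ex(\xi_te_{t-p})
+\sum_{h=1}^{p-1}\sqrt T\,\Ex\{\xi_t(e_{t-h}-e_{t-h-1})\}.
\]
By (b) and (\ref{eq:scales}), the first term is $O(\sqrt Tp^{-s/2})=o(1)$.
Since $\sqrt T|e_{t-h}-e_{t-h-1}|\le|z\xi_{t-h}|$, the $h$th summand is
$O(h^{-s/2})$. For fixed $h$, it equals $iz$ times (\ref{eq:second}), up to
$O(T^{-1/2})$. We can therefore use dominated convergence in the Taylor
expansion
\begin{align*}
T\,\Ex(e_t-e_{t-1})
&=iz\sqrt T\,\Ex(\xi_te_{t-1})-\frac{z^2}2\Ex(\xi_t^2e_{t-1})+O(T^{-1/2})\\
&=-\frac{z^2v}2\,\frac tT\,\Ex e_{t-1}+o(1).
\end{align*}
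Hence $\Ex e_T=\prod_{t=1}^T\{1-z^2vt/(2T^2)\}+o(1)\to e^{-z^2v/4}$.
\hfill$\Box$

\vspace{3mm}
{\bf PROOF of Lemma \ref{lemma:normal}.} Put $\tilde a_t=S_{t-p}/\sqrt{TM}$.
By Lemma \ref{lemma:lln} with $d=h=0$, for every large enough constant $L$,
\begin{equation}\label{eq:L}
\max_{t\le T}P(|\tilde a_t|>L)\to0.
\end{equation}
Fix such an $L$, and let $a_t=\tilde a_tI(|\tilde a_t|\le L)$ and
$\xi_t=\ip{a_t}{Y_t}$. By (\ref{eq:max}), $N_T/(T\sqrt M)$ equals
$T^{-1/2}\sum_t\xi_t$ outside an event of probability at most $cL^{-4}$,
where $c$ does not depend on $L$. It therefore suffices to verify the
conditions of Lemma \ref{lemma:lindeberg} with $v=\gamma$. Note that
$a_t=0$ for $t\le M+p$, so we may write $t-r$ for $t\ominus r$.

\medskip
{\it Conditions (a) and (b).} Let $0\le j\le p/2$, and let $Y_t^{(j)}$ be
$Y_t$ with the coordinates $r>j$ set to zero. Put
$V=(\lambda_rZ_{t-r})_{j<r\le M}$. An element $a\in L^2(F\times F)^M$ acts
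on $V$ as a Hilbert--Schmidt operator, by
\[
(aV)(y)=\sum_{j<r\le M}\lambda_r\int a(r,x,y)Z_{t-r}(x)\,dF(x).
\]
Since $\sum_{r>j}|C_r|^2\lesssim(1+j)^{1-2s}$, we have
\begin{equation}\label{eq:split}
\xi_t=\ip{a_t}{Y_t^{(j)}}+\ip{a_tV}{Z_t}+O\big((1+j)^{1/2-s}\big).
\end{equation}
For non-random $a$, (\ref{eq:linear}) and Minkowski's inequality give
$\Ex|aV|^4\lesssim|a|^4$. Moreover,
\[
|aV|^4=\ip{a^*a\otimes a^*a}{V^{\otimes4}},\qquad
|a^*a\otimes a^*a|\le|a|^4,\qquad|V^{\otimes4}|\lesssim M^2.
\]
Now $a_t$ is bounded and $\cF_{t-p}$-measurable, while $V$ involves only
times from $t-M$ onwards. Applying (\ref{eq:mix}) to $V^{\otimes4}$, we
obtain
\[
\Ex|a_tV|^4\lesssim1+M^{2-s}\lesssim1.
\]
With $j=0$ in (\ref{eq:split}), this proves (a).

For (b), take $j=\lfloor h/2\rfloor$. The vector $Y_t^{(j)}$ is centred,
has norm $O(\sqrt j)$, and involves only times from $t-j$ onwards. The
function $a_tV$ is $\cF_{t-j}$-measurable. By (\ref{eq:split}), H\"older's
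inequality and (\ref{eq:mix}),
\begin{align*}
\|\Ex(\xi_t|\cF_{t-h})\|_{4/3}
&\lesssim\|\Ex(Y_t^{(j)}|\cF_{t-h})\|_{4/3}
+\|a_tV\|_4\|\Ex(Z_t|\cF_{t-j})\|_2+h^{1/2-s}\\
&\lesssim h^{1/2-3s/4}+h^{-s/2}+h^{1/2-s}\lesssim h^{-s/2}.
\end{align*}

\medskip
{\it Condition (c).} Fix $h$, and let $\Gamma_h=\Ex(Y_t\otimes Y_{t-h})$
for any $t>M+h$. Since $|Y_t\otimes Y_{t-h}|\lesssim M$, (\ref{eq:mix})
gives
\[
\|\Ex(\xi_t\xi_{t-h}|\cF_{t-p})-\ip{a_t\otimes a_{t-h}}{\Gamma_h}\|_1
\lesssim M^{1-s}\to0.
\]
By (\ref{eq:three}), the $(r,r')$ entry of $\Gamma_h$, with $d=r'-r$, is
\[
\lambda_r\lambda_{r'}C_{-h-d}(x,x')C_{-h}(y,y')+O\big((r+r')^{-s}\big).
\]
The remainder is summable over $(r,r')$. So by (\ref{eq:fourth}), up to an
error $O(1/M)$ in $L^1$, $\ip{\tilde a_t\otimes\tilde a_{t-h}}{\Gamma_h}$
equals
\[
\sum_d\int C_{-h-d}(x,x')C_{-h}(y,y')\,\frac1{TM}\sum_r
\lambda_r^2\lambda_{r+d}^2U_{t-p,r}(x,y)U_{t-p-h,r+d}(x',y')\,dF.
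\]
The $d$th term is $O((1+|d|)^{-s})$ in $L^1$, and
$M^{-1}\sum_r\lambda_r^2\lambda_{r+d}^2\to\Lambda$ for fixed $d$. By Lemma
\ref{lemma:lln} and dominated convergence, the sum is $\gamma_ht/T+o(1)$ in
$L^1$, uniformly in $t$, where
\[
\gamma_h=\Lambda\sum_{d,k}\ip{C_{-h-d}}{C_{k-d}}\ip{C_{-h}}{C_k}
=\Lambda\sum_nb_n\ip{C_{-h}}{C_{n-h}}.
\]
Passing from $\tilde a$ to $a$ multiplies the inner product by an indicator
which, by (\ref{eq:L}), equals one with probability tending to one
uniformly in $t$. This proves (c).

Finally, $\ip{C_{-j}}{C_{-k}}=\ip{C_j}{C_k}$ and $b_{-n}=b_n$, so the
formula for $\gamma_h$ is even in $h$. It is absolutely summable, and
$v=\sum_{h\in\mathbb Z}\gamma_h=\Lambda\sum_nb_n^2=\gamma$. \hfill$\Box$

\subsection{Proof of Theorem \ref{theorem:null}}

We have $\int\Delta_M^2=(2\pi)^{-1}\sum_r\lambda_r^4\sim M\Lambda/\pi$. The
probability density $\Delta_M^2/\int\Delta_M^2$ on the circle has Fourier
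coefficients $\sum_r\lambda_r^2\lambda_{r+k}^2/\sum_r\lambda_r^4\to1$, so
it converges weakly to the point mass at zero. The function $\phi$ is
continuous, and $\phi(\theta,\theta)=(2\pi)^{-2}\sum_nb_ne^{in\theta}$.
Hence
\[
V_T\sim\frac{4M\Lambda}{\pi T^2}\int\phi(\theta,\theta)^2d\theta
=\frac{M}{\pi^4T^2}\cdot\frac\gamma2.
\]
Lemmas \ref{lemma:reduce} and \ref{lemma:normal} now give
$V_T^{-1/2}(\cQ_T-E_T^*)\Dcon\mathcal N(0,1)$ for both kinds of covariance.

By Parseval's identity, $E_T=\mu(4\pi^2T)^{-1}\sum_r\lambda_r^2$. In the
circular case this equals $E_T^*$, which proves (\ref{eq:main}). In the
ordinary case $E_T-E_T^*=\mu(4\pi^2T^2)^{-1}\sum_r|r|\lambda_r^2$. Thus
$V_T^{-1/2}(E_T-E_T^*)$ has exact order $M^{3/2}/T$, and tends to zero if
and only if $M=o(T^{2/3})$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Burkholder, D. L., \& Gundy, R. F. (1970). Extrapolation and
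interpolation of quasi-linear operators on martingales.
{\it Acta Mathematica, 124}, 249--304.
\item Characiejus, V., \& Rice, G. (2018). A general white noise test based
on kernel lag-window estimates of the spectral density operator.
arXiv:1803.09501.
\item Dedecker, J., \& Merlev\`ede, F. (2002). Necessary and sufficient
conditions for the conditional central limit theorem.
{\it Annals of Probability, 30}, 1044--1081.
\item Dedecker, J., \& Rio, E. (2000). On the functional central limit
theorem for stationary processes.
{\it Annales de l'I.H.P. Probabilit\'es et Statistiques, 36}, 1--34.
\item Dehling, H., \& Philipp, W. (1982). Almost sure invariance principles
for weakly dependent vector-valued random variables.
{\it Annals of Probability, 10}, 689--701.
\item Giraitis, L., \& Surgailis, D. (1986). Multivariate Appell
polynomials and the central limit theorem. In {\it Dependence in
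Probability and Statistics} (pp.~21--71). Birkh\"auser.
\item Hong, Y. (1996). Consistent testing for serial correlation of unknown
form. {\it Econometrica, 64}, 837--864.
\item Kley, T., Volgushev, S., Dette, H., \& Hallin, M. (2016). Quantile
spectral processes: Asymptotic analysis and inference.
{\it Bernoulli, 22}, 1770--1807.
\item Lee, J., \& Subba Rao, S. (2011). The quantile spectral density and
comparison based tests for nonlinear time series. arXiv:1112.2759.
\item Lukkarinen, J., \& Marcozzi, M. (2016). Wick polynomials and
time-evolution of cumulants. {\it Journal of Mathematical Physics, 57}.
arXiv:1503.05851.
\item Shao, X. (2011). Testing for white noise under unknown dependence and
its applications to diagnostic checking for time series models.
{\it Econometric Theory, 27}, 312--343. arXiv:0906.5179.
\item Xiao, H., \& Wu, W. B. (2011). Asymptotic inference of
autocovariances of stationary processes. arXiv:1105.3423.
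\end{list}

\end{document}
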